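# The Limits of Denoising Cosine Similarity: Optimal Bias and Sample Complexity under Isotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoising cosine-similarity (dCS) loss estimates the cosine risk of a denoiser from two noisy views of a signal. Its guarantees have error of order $D^{-1/2}$ at a fixed signal-to-noise ratio, and they require a signal norm well above $\sigma D^{1/4}$. We determine how far these two features can be improved, for signals of norm at least $r$ in $\mathbb R^D$ and isotropic light-tailed noise of unknown level at most $\sigma$.

Among all losses that use two views and the denoiser's output on one of them, the smallest worst-case bias has order $\min\{1,\sigma/r,\sigma^2\sqrt D/r^2\}$. A truncated dCS loss attains it for $r\ge\sigma\sqrt D$. A new loss built from zonal harmonics attains it for $\sigma\le r\le\sigma\sqrt D$.

Given three views per signal, or two views and Gaussian noise of a common level, choosing between two denoisers with small excess risk $e^{-\lambda}$ takes
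$$\exp\Theta\big(\lambda+(\sigma\lambda/r)^{4/3}D^{1/3}+(\sigma\lambda/r)^2\big)$$
samples in the worst case. The lower bound holds even for known Gaussian noise. Thus, for this task at fixed accuracy, polynomially many samples lower the threshold $\sigma D^{1/4}$ by a factor of order $(\log D)^{3/4}$, and no further.

## 1 INTRODUCTION

Under the squared loss, a noisy target can replace a clean one without changing the expected comparison of two denoisers [1]. The cosine similarity lacks this property, because it divides by the norm of the target. Nakagawa et al. [2], extending Sanada et al. [3], showed that under isotropic noise one scalar weight per sample repairs it. The weight depends on the unknown signal-to-noise ratio, so their dCS loss estimates it from two noisy views.

We study the following setting.

- Only noisy views of each signal are observed. The noise is isotropic and light-tailed, and its law may change from sample to sample. The goal is to compare denoisers by their cosine similarity to the clean signal.

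The analysis in [2] raises two questions.

**1) Bias.** The estimated weight has error $O(D^{-1/2})$ at a fixed per-coordinate signal-to-noise ratio. Can another weight, or a loss of a different form, do better?

**2) Weak signals.** The weight is shown to be consistent when the signal norm is much larger than $\sigma D^{1/4}$. This is the detection limit for a single sample. A learner, however, has many samples and does not need each weight to be accurate. Can it work below this limit?

We answer both questions with matching bounds. First, we find the optimal worst-case bias of a two-view loss for all $D$, $r$ and $\sigma$ (Theorem 1). The order $D^{-1/2}$ cannot be improved at a fixed signal-to-noise ratio, but the guarantee for weaker signals can. Second, we prove a lower bound on the excess risk of every learner (Theorem 2). Third, we construct the harmonic cosine-similarity (hCS) loss. For selecting a denoiser, it matches this lower bound up to constants in the exponent (Theorem 3). With only two views and a general noise law, its guarantee has an additional term $\sigma/r$.

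Section 2 discusses earlier work, Section 3 states the results, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 RELATED WORK

### 2.1 Denoising without Clean Data

Noise2Noise [1] and Recorrupted-to-Recorrupted [4] give unbiased substitutes for the squared loss. Klug et al. [5] study the sample complexity of such training. Tinits and Mann [6] bound the bias caused by applying a given nonlinearity to noisy targets. The survey [7, Section 5.4] names losses other than the squared loss as a direction for further research.

### 2.2 Estimation of Nonlinear Functionals

Stefanski [8] removes Gaussian measurement error from an entire function by adding imaginary noise. Zhou and Li [9] combine unbiased Gaussian estimation with band-limited approximation. For non-Gaussian errors, Woolsey and Huang [10] use hypercomplex numbers to cancel finitely many moments.

Lower bounds by moment matching go back to Lepski et al. [11] and Cai and Low [12]. Linear functionals of a mixing distribution are treated in [13, 14]. The scale $\sigma D^{1/4}$ for detecting a Gaussian mean, or estimating its norm from one observation, is classical [15, 16].

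### 2.3 Relations to Our Results

The closest work is [2]. We know of no earlier lower bound for its problem. Our results relate to the work above as follows.

1. The papers [2, 6] analyze particular losses. Theorem 1 covers every two-view loss, with no restriction on its size or variance. Its proof integrates by parts in the manner of the van Trees inequality, using the heat operator.
2. The hCS loss borrows complexification from [8] and band-limiting from [9]. In place of Gaussian imaginary noise it uses the classical null-vector integral for zonal harmonics. This cancels all moments of an unknown isotropic noise law.
3. Theorem 2 uses the method of [11, 12] and the spherical priors of detection theory. The new point is the sharp joint dependence on dimension, signal norm and sample size.

## 3 MAIN RESULTS

### 3.1 Preliminary

Let $D\ge2$ and $r,\sigma>0$. We write $|\cdot|$ for the Euclidean norm and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^D$. The letters $c,C$ denote positive absolute constants, and $\lesssim,\asymp$ hide such constants.

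A *model* $P$ is a joint distribution of a signal $s\in\mathbb R^D$ and a noise law $\nu$ satisfying the following assumptions.

- **(A1)** $|s|\ge r$.
- **(A2)** The law $\nu$ is rotation invariant. Given $(s,\nu)$, the views are $x=s+\epsilon$, $\tilde x=s+\tilde\epsilon$ and, if there is a third, $x'=s+\epsilon'$. The noises are independent with law $\nu$.
- **(A3)** Under $\nu$, we have $\mathbb E e^{\langle a,\epsilon\rangle}\le e^{\sigma^2|a|^2/2}$ for all $a\in\mathbb R^D$. Also $\mathbb E e^{t(|\epsilon|^2-\mathbb E|\epsilon|^2)}\le e^{2t^2\sigma^4D}$ for $|t|<1/(4\sigma^2)$.

Assumptions (A2) and (A3) correspond to (A2), (A3), (A5) and (A6) of [2], with identically distributed views. Our $\sigma$ is their $\bar\sigma$. They hold for $\mathcal N(0,vI)$ whenever $v\le\sigma^2$. Losses and learners may use $r$ and $\sigma$.

A *denoiser* is a measurable map $h:\mathbb R^D\to S^{D-1}$, since only the direction of the output matters. With $u=s/|s|$, its cosine risk is
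$$R_P(h)=-\mathbb E\langle u,h(\tilde x)\rangle .$$
This is the unmasked case of the risk in [2, Theorem 1].

**Definition 1.** A *two-view loss* is a measurable real function $\ell(\hat s;x,\tilde x)$. Put $L_P(h)=\mathbb E\,\ell(h(\tilde x);x,\tilde x)$ and
$$\operatorname{bias}(\ell)=\sup_{P,h,h'}\big|L_P(h)-L_P(h')-R_P(h)+R_P(h')\big| .$$
The bias is infinite if one of these expectations does not converge absolutely.

Taking differences allows the loss to carry any additive term that does not depend on $h$.

With the closed-form weight of [2], the dCS loss is $-\langle x,\hat s\rangle/\sqrt N$ when $N>0$, where
$$N=\frac{2|x|^2\langle x,\tilde x\rangle}{|x|^2+|\tilde x|^2}.$$
Since $N$ can be nonpositive, we use the *truncated dCS loss* $-\langle x,\hat s\rangle/\sqrt{\max\{N,r^2/2\}}$.

### 3.2 Optimal Bias

**Theorem 1.** Under (A1)–(A3),
$$\inf_\ell\operatorname{bias}(\ell)\asymp\min\Big\{1,\ \frac\sigma r,\ \frac{\sigma^2\sqrt D}{r^2}\Big\}.$$
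The lower bound already holds for Gaussian noise with unknown variance in $[\sigma^2/4,\sigma^2]$. This order is attained by

- the zero loss if $r\le\sigma$;
- the hCS loss of Section 3.4, with $x'=\tilde x$ and $m=2\lfloor r/\sigma\rfloor$, if $\sigma\le r\le\sigma\sqrt D$;
- the truncated dCS loss if $r\ge\sigma\sqrt D$.

The proof is in Appendix A.2. When $r/(\sigma\sqrt D)$ is fixed, the optimal bias has order $D^{-1/2}$, so no loss improves on the order in [2]. For $r\le\sigma\sqrt D$, the bound of [2, Theorem 2] on the relative error of the estimated signal-to-noise ratio has order $\sigma^2\sqrt D/r^2$. The optimal bias $\sigma/r$ is smaller, and it tends to zero as soon as $r/\sigma\to\infty$.

A small bias need not make learning possible, because the variance may be large. We turn to this next.

### 3.3 Optimal Sample Complexity

For $n\ge3$, define
$$\Gamma(n)=\min\Big\{\log n,\ \frac r\sigma\cdot\frac{(\log n)^{3/4}}{(D+\log n)^{1/4}}\Big\}.$$
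A learner observes the views of $n$ independent samples from $P$ and returns a denoiser $\hat h$.

**Theorem 2.** Let $n\ge3$. Suppose that the noise is known to be $\mathcal N(0,\sigma^2I)$ and that the learner sees three views per sample.

(a) Let $\mathcal H$ consist of the constant denoisers $\pm e_1$. There are two models such that every learner with $\hat h\in\mathcal H$ satisfies, under one of them,
$$\mathbb E R_P(\hat h)-\min_{h\in\mathcal H}R_P(h)\ge c\,e^{-C\Gamma(n)} .$$

(b) There are two models such that every learner, with unrestricted output, satisfies, under one of them,
$$\mathbb E R_P(\hat h)-\min_{h}R_P(h)\ge c\min\{1,\sigma/r\}^3e^{-C\Gamma(n)} .$$

The proof is in Appendix A.3. In part (b), the optimal denoiser is known in advance to be one of two given functions. Even then, for fixed $D,r,\sigma$, the excess risk cannot decay faster than $\exp(-O(\sqrt{\log n}))$.

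**Theorem 3.** Let $\mathcal H$ be a finite set of denoisers, and let $n_*=n/\log(2|\mathcal H|)\ge3$. Minimizing a clipped empirical hCS loss over $\mathcal H$ gives the following bounds on $\mathbb ER_P(\hat h)-\min_{\mathcal H}R_P$, uniformly over models satisfying (A1)–(A3).

(a) With three views: $Ce^{-c\Gamma(n_*)}$.

(b) With two views: $C\big(e^{-c\Gamma(n_*)}+\sigma/r\big)$.

(c) With two views, if the noise is $\mathcal N(0,vI)$ with the same unknown $v\le\sigma^2$ for all samples: $Ce^{-c\Gamma(n_*)}$.

**Corollary 1.** Consider setting (a) or (c) of Theorem 3. Let $n^\star$ be the least sample size that suffices to choose from any two given denoisers with expected excess risk at most $e^{-\lambda}$ under every model. For $\lambda$ above an absolute constant,
$$\log n^\star\asymp\lambda+\Big(\frac{\sigma\lambda}r\Big)^{4/3}D^{1/3}+\Big(\frac{\sigma\lambda}{r}\Big)^2 .$$

Both are proved in Appendix A.4. For fixed $\lambda$ as in the corollary and $D\to\infty$, we obtain two consequences.

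- With $n=D^{a}$ samples, where $a>0$ is fixed, the critical signal norm has order $\sigma D^{1/4}/(\log D)^{3/4}$.
- If $r=\sigma D^\gamma$ with $0<\gamma<1/4$, then $\exp\Theta(D^{(1-4\gamma)/3})$ samples are necessary and sufficient.

Both statements also hold in the general two-view setting (b), because $\sigma/r\to0$.

**Remark 1.** The signals in the proof of Theorem 2 have norms between $r$ and $r+C\sigma(\log n)^{1/4}(D+\log n)^{1/4}$. We make no claim for classes in which all norms lie within a constant factor of each other.

### 3.4 Definition of the hCS Loss

Fix an even integer $m\ge2$. Put $\Omega=6m/r$, $\operatorname{sinc}t=(\sin t)/t$, and
$$I_m=\int_0^\infty\operatorname{sinc}^mt\,dt,\qquad \psi(z)=\frac1{I_m}\int_0^{6z/r}\operatorname{sinc}^mt\,dt .$$
The function $\psi$ is odd and entire, so $q(z^2)=\psi(z)/z$ defines an entire function $q$. It approximates $t^{-1/2}$ on $[r^2,\infty)$.

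**Definition 2.** For $x\neq0$, let $\theta$ be a uniform unit vector orthogonal to $x$, and put
$$w=x+i|x|\theta,\qquad g(x,x')=\mathbb E_\theta\big[w\,q(\langle w,x'\rangle)\big].$$
Set $g(0,x')=0$. The *hCS loss* of an output $\hat s$ is $-\langle g(x,x'),\hat s\rangle$.

The vector $g$ is real, by the symmetry $\theta\mapsto-\theta$. When $|x|\approx|\tilde x|$, the dCS loss uses the target $x/\sqrt{\langle x,\tilde x\rangle}$. The hCS loss replaces $t^{-1/2}$ by $q(t)$, and $x$ by a complex vector with $\langle w,w\rangle=0$. These changes make the target harmonic in each view, so isotropic noise averages out exactly.

## 4 CONCLUSION AND FUTURE WORK

We have found the optimal order of the bias of two-view cosine losses, and the order of the logarithm of the sample size needed to compare denoisers. Three questions remain.

Theorem 1 covers losses that evaluate the denoiser only at $\tilde x$. We do not know whether a general two-view algorithm can remove the term $\sigma/r$ in Theorem 3(b). We have not determined the constants in the exponents or the best prefactor in Theorem 2(b). Finally, we assume independent views, which masking a single noisy sample provides only approximately.

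## A PROOFS

Throughout, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

### A.1 Properties of the hCS Loss

**Lemma 1.** For all $z\in\mathbb C$,
$$|\psi(z)|\le e^{\Omega|\operatorname{Im}z|},\qquad|\psi(z)/z|\le\Omega e^{\Omega|\operatorname{Im}z|}.$$
If $\operatorname{Re}z\ge r/2$, then $|\psi(z)-1|\le6e^{-m}e^{\Omega|\operatorname{Im}z|}$.

*Proof.* On $[0,m^{-1/2}]$ we have $\operatorname{sinc}^mt\ge1-mt^2/6\ge5/6$. Hence $1/I_m\le6\sqrt m/5\le m$. Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, it follows that $|\psi'(z)|\le\Omega e^{\Omega|\operatorname{Im}z|}$.

Integrating vertically from the real axis, where $|\psi|\le1$, gives the first bound. Integrating from $0$ to $z$ gives the second.

By Cauchy's theorem, $I_m(1-\psi(z))$ is the integral of $\operatorname{sinc}^m$ along the horizontal ray from $6z/r$ to the right. If $\operatorname{Re}z\ge r/2$, this gives
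$$|1-\psi(z)|\le m\,e^{\Omega|\operatorname{Im}z|}\int_3^\infty t^{-m}dt\le6\cdot3^{-m}e^{\Omega|\operatorname{Im}z|}.\qquad\square$$

Let $B_d$ denote one coordinate of a uniform point on $S^{d-1}$.

**Lemma 2.** Each coordinate of $g$ is harmonic in $x$ and harmonic in $x'$. Moreover, $g(s,s)=\psi(|s|)\,u$.

*Proof.* Put $Z_k(x,x')=\mathbb E_\theta\langle w,x'\rangle^k$. Since $\langle w,w\rangle=0$, it is harmonic in $x'$. Also,
$$Z_k(x,x')=\mathbb E\Big(\langle x,x'\rangle+iB_{D-1}\sqrt{|x|^2|x'|^2-\langle x,x'\rangle^2}\Big)^k .$$
The odd moments of $B_{D-1}$ vanish, so $Z_k$ is a polynomial that is symmetric in $x$ and $x'$. It is therefore harmonic in $x$ too.

Write $q(t)=\sum_kq_kt^k$. Then
$$g=\sum_{k\ge0}\frac{q_k}{k+1}\nabla_{x'}Z_{k+1},$$
and the series converges locally uniformly because $|w|=\sqrt2|x|$. This proves harmonicity. For $x=x'=s$, we have $\langle w,s\rangle=|s|^2$ and $\mathbb E_\theta w=s$. $\square$

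**Lemma 3.** Fix $s$ with $\rho=|s|\ge r$. Let $x=s+\epsilon$ and $x'=s+\epsilon'$, where the noises are independent, rotation invariant, and satisfy the first inequality of (A3).

(i) If $\hat s$ is a random unit vector and $\epsilon$ is independent of $(\epsilon',\hat s)$, then
$$\mathbb E\langle g(x,x'),\hat s\rangle^2\le V:=C\exp\big(C[(\Omega\sigma)^{4/3}D^{1/3}+(\Omega\sigma)^2]\big).$$

(ii) $|\mathbb Eg(x,x')-u|\le6e^{-m}$.

(iii) If $\Omega\sigma\le12$, then $\mathbb E\big|\mathbb E[g(x,x')\mid\epsilon']-u\big|\lesssim e^{-m}+\sigma/r$.

*Proof.* We use the following fact: if $\operatorname{Re}z\ge0$ and $\alpha,\beta\ge0$, then
$$|z^2-\rho^2|\le\rho\alpha+\beta\quad\Longrightarrow\quad|z-\rho|\le\alpha+\sqrt\beta.\tag{1}$$
Indeed, $|z+\rho|\ge\max\{\rho,|z-\rho|\}$. So $|z-\rho|\le\alpha+\beta/|z-\rho|$ whenever $z\ne\rho$, which gives (1).

(i) Choose $z$ with $z^2=\langle w,x'\rangle$ and $\operatorname{Re}z\ge0$. Since $\theta\perp x$,
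$$z^2-\rho^2=\langle s,\epsilon+\epsilon'\rangle+\langle\epsilon,\epsilon'\rangle+i|x|\langle\theta,\epsilon'-\epsilon\rangle .$$
Thus (1) applies with
$$\alpha=|\langle u,\epsilon+\epsilon'\rangle|+|\langle\theta,\epsilon'-\epsilon\rangle|,\qquad\beta=|\langle\epsilon,\epsilon'\rangle|+|\epsilon|\,|\langle\theta,\epsilon'-\epsilon\rangle| .$$
Put $Y=\alpha+\sqrt\beta+|\langle\epsilon,\hat s\rangle|+|\epsilon|\,|\langle\theta,\hat s\rangle|$. Then $|z-\rho|\le Y$ and $|\langle w,\hat s\rangle|\le2\rho+Y\le2|z|+3Y$. By Lemma 1,
$$|\langle w,\hat s\rangle\,q(z^2)|\le(2+3\Omega Y)e^{\Omega Y}\le3e^{2\Omega Y}.\tag{2}$$

We now bound the moments of $Y$. For even $p$,
$$\mathbb EB_d^p=\prod_{j=0}^{p/2-1}\frac{2j+1}{d+2j},\qquad\text{so}\qquad\|B_d\|_p\asymp\sqrt{\frac p{d+p}} .$$
Sub-Gaussianity gives $\|\epsilon_1\|_p\lesssim\sigma\sqrt p$. By rotation invariance, $\epsilon_1$ has the law of $|\epsilon|B_D$ with independent factors. Hence $\||\epsilon|\|_p\lesssim\sigma\sqrt{D+p}$, and likewise for $\epsilon'$.

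The product $\langle\epsilon,\epsilon'\rangle$ has the law of $|\epsilon||\epsilon'|B_D$. Given $(\epsilon,\epsilon',\hat s)$, each $\langle\theta,a\rangle$ has $L^p$ norm at most $|a|\,\|B_{D-1}\|_p$. Therefore $\|\alpha\|_p\lesssim\sigma\sqrt p$ and $\|\beta\|_p\lesssim\sigma^2\sqrt{p(D+p)}$. The last two terms of $Y$ have $L^p$ norm $\lesssim\sigma\sqrt p$. For all real $p\ge2$, we conclude that
$$\|Y\|_p\lesssim\sigma\big((Dp)^{1/4}+p^{1/2}\big).$$
Markov's inequality and Young's inequality now give
$$\Pr(4\Omega Y>K+p/2)\le e^{-p},\qquad K=C[(\Omega\sigma)^{4/3}D^{1/3}+(\Omega\sigma)^2].$$
Thus $\mathbb Ee^{4\Omega Y}\le Ce^K$. Together with (2) and Jensen's inequality in $\theta$, this proves (i).

(ii) By (i), $g(x,x')$ is integrable. Condition on $(|\epsilon|,\epsilon')$ and apply the mean value property from Lemma 2. This gives $\mathbb E[g(x,x')\mid\epsilon']=g(s,x')$. Averaging over $\epsilon'$ in the same way gives $\psi(\rho)u$, and Lemma 1 finishes the proof.

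(iii) Now take $\theta\perp s$, independent of $\epsilon'$. Let $z^2=\rho^2+\rho\langle u+i\theta,\epsilon'\rangle$ with $\operatorname{Re}z\ge0$, and let $\alpha=|\langle u+i\theta,\epsilon'\rangle|$. By (1), $|z-\rho|\le\alpha$. We have
$$g(s,x')-u=\mathbb E_\theta\Big[(u+i\theta)\Big(\psi(z)-1+(\rho-z)\frac{\psi(z)}z\Big)\Big].$$
Lemma 1 and $\rho\le|z|+\alpha$ give $\rho|\psi(z)/z|\le(1+\Omega\alpha)e^{\Omega\alpha}\le e^{2\Omega\alpha}$. Treating the cases $\alpha\le r/2$ and $\alpha>r/2$ separately, Lemma 1 also gives
$$|\psi(z)-1|\le(6e^{-m}+4\alpha/r)e^{\Omega\alpha}.$$
Hence
$$\mathbb E|g(s,x')-u|\le\sqrt2\,\mathbb E\big[(6e^{-m}+5\alpha/r)e^{2\Omega\alpha}\big].$$
The claim follows because $\alpha/\sigma$ has sub-Gaussian tails with absolute constants and $\Omega\sigma\le12$. $\square$

### A.2 Proof of Theorem 1

**Lower bound.** Rescale so that $\sigma=1$. Decreasing $r$ enlarges the class of models, so we may assume $r\ge1$. Let $b=\operatorname{bias}(\ell)<\infty$, and let $\phi_v$ be the density of $\mathcal N(0,vI)$.

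*Step 1: the expected loss solves the heat equation.* Define
$$G(x,y)=\tfrac12[\ell(-e_1;x,y)-\ell(e_1;x,y)],\qquad f(s,v;y)=\int G(x,y)\phi_v(x-s)\,dx .$$
Consider the model with a fixed signal $s$ and noise $\mathcal N(0,vI)$. Compare the denoisers $He_1$ and $-He_1$, where $H(y)\in\{\pm1\}$ is the sign of $f(s,v;y)-u_1$. Definition 1 gives
$$\int|f(s,v;y)-u_1|\,\phi_v(y-s)\,dy\le b/2\qquad(|s|\ge r,\ 1/4\le v\le1).\tag{3}$$
Integrability at $(s,v)=(re_1,1)$ shows that $\int|G(x,y)|\phi_1(x-re_1)\,dx<\infty$ for almost every $y$. For such $y$, dominated convergence shows that $f$ is smooth on $\mathbb R^D\times(0,1)$ and satisfies $\partial_vf=\frac12\Delta_sf$.

Let $\mathcal L=\partial_v+\frac12\Delta_s$. For every smooth $\eta(s,v)$ with compact support in $\{s\neq0\}\times(0,1)$, integration by parts gives $\iint f\,\mathcal L\eta=0$. Since $\Delta u_1=-(D-1)s_1/|s|^3$, we obtain
$$\iint(f-u_1)\,\mathcal L\eta\,ds\,dv=\frac{D-1}2\iint\frac{s_1}{|s|^3}\,\eta\,ds\,dv.\tag{4}$$

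*Step 2: a test function.* Put $t=s-3re_1$, $\zeta=y-s$, and
$$T_1=\frac{|t|^2}{r^2},\qquad T_2=\frac{\langle t,\zeta\rangle}r,\qquad T_3=\frac{|\zeta|^2-Dv}{\sqrt D},\qquad T_4=v .$$
Fix smooth functions $\chi_0,\chi_1:\mathbb R^2\to[0,1]$, independent of $D$ and $r$. Let $\chi_0$ be nonzero and supported in $[1,4]\times[\frac14,\frac34]$. Let $\chi_1$ be supported in $[-5,5]^2$ and equal to $1$ on $[-4,4]^2$. Define
$$\Lambda=|t|^{2-D}\phi_v(\zeta),\qquad\chi=\chi_0(T_1,T_4)\,\chi_1(T_2,T_3),\qquad\eta=\Lambda\chi,\qquad M=\sqrt D+D/r .$$
We claim that $|\mathcal L\eta|\le CM\Lambda$.

On the support of $\chi$ we have $|t|\in[r,2r]$, $|\langle t,\zeta\rangle|\le5r$ and $|\zeta|^2\le6D$. All estimates below are on this set. Since $|t|^{2-D}$ is harmonic,
$$\frac{\mathcal L\Lambda}\Lambda=\frac{|\zeta|^2-Dv}{v^2}-\frac{(D-2)\langle t,\zeta\rangle}{v|t|^2}=O(M).$$
Next, $\mathcal L\eta=\chi\,\mathcal L\Lambda+\Lambda\,\mathcal G\chi$, where
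$$\mathcal G=\mathcal L+\Big\langle\frac\zeta v-\frac{(D-2)t}{|t|^2},\nabla_s\Big\rangle .$$
Direct differentiation gives $\mathcal GT_4=1$ and
$$\begin{aligned}
r^2\,\mathcal GT_1&=2\langle t,\zeta\rangle/v+4-D,\\
r\,\mathcal GT_2&=(|\zeta|^2-\langle t,\zeta\rangle)/v-(D-2)\langle t,\zeta\rangle/|t|^2-2,\\
\sqrt D\,\mathcal GT_3&=-2|\zeta|^2/v+2(D-2)\langle t,\zeta\rangle/|t|^2 .
\end{aligned}$$
Thus $\mathcal GT_j=O(M)$ for every $j$. Also,
$$|\nabla_sT_1|^2=\frac{4|t|^2}{r^4},\qquad|\nabla_sT_2|^2=\frac{|\zeta-t|^2}{r^2},\qquad|\nabla_sT_3|^2=\frac{4|\zeta|^2}D$$
are all $O(M)$. The claim follows from the chain rule
$$\mathcal G\chi=\sum_j(\partial_j\chi)\,\mathcal GT_j+\frac12\sum_{j,k}(\partial_j\partial_k\chi)\langle\nabla_sT_j,\nabla_sT_k\rangle .$$

*Step 3: comparing the two sides of (4).* Let $S=\{(s,v):r\le|t|\le2r,\ \frac14\le v\le\frac34\}$ and $Z=\iint_S|t|^{2-D}\,ds\,dv$. On $S$ we have $s_1\ge r$ and $|s|\le5r$. Integrate (4) over $y$. By (3) and Step 2, the left side is at most $CMZb$.

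For fixed $(s,v)\in S$ and $\zeta\sim\mathcal N(0,vI)$, we have $\mathbb ET_2^2\le4$ and $\mathbb ET_3^2\le2$. Chebyshev's inequality gives $\mathbb E\chi_1\ge1/2$. Under the normalized measure $|t|^{2-D}ds\,dv$ on $S$, the pair $(T_1,T_4)$ is uniform on $[1,4]\times[\frac14,\frac34]$. Hence the right side is at least $cDZ/r^2$. We conclude that
$$b\gtrsim\frac{D/r^2}{\sqrt D+D/r}\gtrsim\min\Big\{\frac{\sqrt D}{r^2},\frac1r\Big\}.$$

**Upper bounds.** The zero loss has bias at most $2$. For a loss $-\langle g,\hat s\rangle$, the bias is at most
$$2\sup_{s,\nu}\mathbb E\big|\mathbb E[g\mid\tilde\epsilon]-u\big|.$$
If $r\ge\sigma$ and $m=2\lfloor r/\sigma\rfloor$, then $\Omega\sigma\le12$ and $e^{-m}\le\sigma/r$. By Lemma 3(iii), the hCS loss has bias $\lesssim\sigma/r$.

It remains to treat the truncated dCS loss for $r\ge\sigma\sqrt D$. Fix $(s,\nu)$, and put $\rho=|s|$ and $\kappa=|x-\tilde x|^2/(|x|^2+|\tilde x|^2)$. When $x=\tilde x=0$, set $N=\kappa=0$. Expanding gives $N=\rho^2+2\langle s,\epsilon\rangle+\xi$, where
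$$\xi=\tfrac12(|\epsilon|^2-|\tilde\epsilon|^2)+\langle\epsilon,\tilde\epsilon\rangle+\tfrac\kappa2(|\tilde x|^2-|x|^2).$$
We have $\kappa\le\min\{2,\,4(|\epsilon|+|\tilde\epsilon|)/\rho\}$, as one sees by considering whether $|\epsilon|+|\tilde\epsilon|\le\rho/2$. Therefore
$$|\xi|\le\tfrac32\big||\epsilon|^2-|\tilde\epsilon|^2\big|+|\langle\epsilon,\tilde\epsilon\rangle|+4(|\epsilon|+|\tilde\epsilon|)\,|\langle u,\tilde\epsilon-\epsilon\rangle| ,$$
and (A3) gives $\|\xi\|_2\lesssim\sigma^2\sqrt D$.

Put $\tau=N/\rho^2-1$ and $W=\rho/\sqrt{\max\{N,r^2/2\}}$. Then $\|\tau\|_2\lesssim\sigma/\rho$. Use Taylor's theorem when $|\tau|\le1/2$, and $W\le\sqrt2\rho/r$ otherwise. This gives
$$|W-1|\lesssim(\rho/r)|\tau|,\qquad|W-1+\tau/2|\lesssim(\rho/r)\tau^2 .$$
The target of the loss is $(u+\epsilon/\rho)W$. Its conditional mean given $\tilde\epsilon$ differs from $u$ by
$$u\,\mathbb E[W-1\mid\tilde\epsilon]+\rho^{-1}\,\mathbb E[\epsilon(W-1)\mid\tilde\epsilon].$$
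Since $\mathbb E[\tau\mid\tilde\epsilon]=\mathbb E[\xi\mid\tilde\epsilon]/\rho^2$, the first term has expected norm $\lesssim\sigma^2\sqrt D/\rho^2+\sigma^2/(r\rho)$. The covariance of $\epsilon$ is at most $\sigma^2I$. By the Cauchy–Schwarz inequality in each direction, the second term has expected norm at most $(\sigma/\rho)\|W-1\|_2\lesssim\sigma^2/(r\rho)$. The total is $\lesssim\sigma^2\sqrt D/r^2$. $\square$

### A.3 Proof of Theorem 2

Put $F(t)=r/\sqrt{r^2+t}$.

**Lemma 4.** Let $k\ge1$ be an integer and $T\ge r^2$. There are probability measures $\pi_\pm$ on $[0,2T]$ whose moments agree up to order $k$ and which satisfy
$$\int F\,d(\pi_+-\pi_-)\ge c\,e^{-4kr/\sqrt T}.$$

*Proof.* Take the Chebyshev nodes $t_j=r^2+\frac T2(1-\cos(j\pi/k))$ for $0\le j\le k$. Let $l_j$ be their Lagrange polynomials, and put $\omega(t)=\prod_j(t_j-t)$. The signed measure
$$\mu=\delta_0-\sum_jl_j(0)\,\delta_{t_j}$$
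annihilates polynomials of degree at most $k$.

For $y\ge0$, define $\beta_y>0$ by $\sinh^2(\beta_y/2)=(r^2+y)/T$. The map $X(t)=1-2(t-r^2)/T$ sends $t_j$ to $\cos(j\pi/k)$ and $-y$ to $\cosh\beta_y$. Consequently,
$$\omega(-y)=(T/2)^{k+1}\,2^{1-k}\sinh\beta_y\,\sinh k\beta_y .$$
The sign of $l_j(0)$ is $(-1)^j$. This is also the value of the $k$th Chebyshev polynomial at $X(t_j)$, so $\sum_j|l_j(0)|=\cosh k\beta_0$. Hence the positive and negative parts of $\mu$ each have mass $(1+\cosh k\beta_0)/2$. Let $\pi_\pm$ be their normalizations.

The interpolation remainder for $1/(t+y)$ and an elementary integral give
$$\int\frac{d\mu(t)}{t+y}=\frac{\omega(0)}{y\,\omega(-y)}>0,\qquad F(t)=\frac r\pi\int_{r^2}^\infty\frac{dy}{(t+y)\sqrt{y-r^2}} .$$
For $y\le2r^2$ we have $\beta_y\le2\beta_0$. Since $\cosh\beta_0\le3$, this implies
$$\frac{\omega(0)}{\omega(-y)}\ge\frac1{4\cosh\beta_0\cosh k\beta_0}\ge\frac1{12\cosh k\beta_0}.$$
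Keeping only $y\in[r^2,2r^2]$ yields $\int F\,d\mu\ge1/(12\pi\cosh k\beta_0)$. Normalizing and using $\beta_0\le2r/\sqrt T$ proves the lemma. $\square$

*Step 1: two models.* Rescale so that $\sigma=1$. Let $k=\lceil\log n\rceil$ and $T=c_1\sqrt{k(D+k)}$, where $c_1$ is a small absolute constant. We choose measures $\pi_\pm$ and put $\delta=\int F\,d(\pi_+-\pi_-)$.

- If $r^2\le T$, take $\pi_\pm$ from Lemma 4. Here $kr/\sqrt T\lesssim\Gamma(n)$.
- If $r^2>T$, let $\pi_\pm$ be the point mass at $0$ with weight $1\pm\frac1{2n}$. Here $\delta=1/n$ and $\Gamma(n)\gtrsim\log n$.

In both cases,
$$c\,e^{-C\Gamma(n)}\le\delta\le1.\tag{5}$$

Fix $a\in(0,r]$. Under $P_\pm$, draw a sign $\varsigma$ and a number $t$ with joint law $\frac12\pi_{\pm\varsigma}(dt)$. Set $s=(\varsigma a,s_\perp)$, where $s_\perp$ is uniform on the sphere in $\mathbb R^{D-1}$ of squared radius $p(t)=r^2-a^2+t$. Then $|s|^2=r^2+t$ and $u_1=\varsigma(a/r)F(t)$.

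*Step 2: the models are hard to distinguish.* Given $t$, let $L_t$ be the likelihood ratio of the last $D-1$ coordinates of the three views with respect to pure noise $Q$. Reveal $\varsigma$ as well, which can only increase the total variation distance. The distance for one sample is then at most
$$\tfrac12\Big\|\int L_t\,d(\pi_+-\pi_-)\Big\|_{L^1(Q)}.$$
If $r^2>T$, this equals $1/(2n)$.

Suppose $r^2\le T$, and let $d=D-1$. For independent $s_\perp,s'_\perp$ corresponding to $t,t'$,
$$\mathbb E_Q[L_tL_{t'}]=\mathbb Ee^{3\langle s_\perp,s'_\perp\rangle}=\sum_{j\ge0}\frac{9^j\,p(t)^jp(t')^j}{2^j\,j!\,d(d+2)\cdots(d+2j-2)} .$$
For $j\geq1$, the denominator is at least $(c\,j(D+j))^j$. We also have $0\le p(t)\le3T$. The terms with $j\le k$ cancel by moment matching, so for small $c_1$,
$$\Big\|\int L_t\,d(\pi_+-\pi_-)\Big\|^2_{L^2(Q)}\le\sum_{j>k}\Big(\frac{CT^2}{j(D+j)}\Big)^j\le e^{-2k}\le n^{-2}.$$

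In both cases, the laws of the $n$ samples are within total variation $1/2$. We will use Le Cam's two-point bound. If the two nonnegative excess risks of every allowed output sum to at least $\mathcal E$, then one of the two expected excess risks is at least $\mathcal E/4$.

*Step 3: part (a).* Take $a=r$. Then $\mathbb E_\pm u_1=\pm\delta/2$. The two models prefer opposite elements of $\mathcal H$, and the wrong choice costs $\delta$. Step 2 and (5) prove (a).

*Step 4: part (b).* Take $a=\min\{r,1\}$ and put $A_\pm(y)=\mathbb E_\pm[u\,\phi_1(y-s)]$. Then $R_{P_\pm}(h)=-\int\langle A_\pm,h\rangle$, with minimum $-\int|A_\pm|$. Thus the two excess risks of any $h$ sum to at least
$$J=\int\big(|A_+|+|A_-|-|A_++A_-|\big)\,dy .$$
The integrand is nonnegative, so we may restrict the integral to a slab.

Let $\varphi$ be the standard normal density on $\mathbb R$, and put $\gamma(y_1)=\frac12[\varphi(y_1-a)+\varphi(y_1+a)]$. Let $\varrho_t$ be the density of the last $D-1$ coordinates of one view given $t$, and put $w_\pm=\int F(t)\varrho_t\,d\pi_\pm(t)$. Then $\int(w_+-w_-)=\delta$ and $\int(w_++w_-)\le2$. The first coordinates $a_\pm$ of $A_\pm$ satisfy
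$$a_+-a_-=\frac ar\,\gamma(y_1)(w_+-w_-),\qquad a_++a_-=\frac ar\,\gamma(y_1)\tanh(ay_1)(w_++w_-).$$
Let $B(y)$ be the norm of the last $D-1$ coordinates of $A_++A_-$. Reflecting the first coordinate of $A_-$ and using the triangle inequality, we get
$$|A_+|+|A_-|\ge\sqrt{B^2+(a_+-a_-)^2}.$$
We also have $|A_++A_-|\le B+|a_++a_-|$.

Consider the slab $|y_1|\le\vartheta$, where $\vartheta=a\delta^2/(20r)$. Under each model, one view falls in it with probability $p_0=\int_{-\vartheta}^\vartheta\gamma\ge c\vartheta$. The integral $\bar B$ of $B$ over the slab is at most $2p_0$. By Minkowski's inequality,
$$J\ge\sqrt{\bar B^2+(ap_0\delta/r)^2}-\bar B-\frac{2ap_0\vartheta}r\ \ge\ \frac{a^2p_0\delta^2}{5r^2}-\frac{a^2p_0\delta^2}{10r^2}\ \gtrsim\ \Big(\frac ar\Big)^3\delta^4 .$$
Step 2 and (5) prove (b). $\square$

### A.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Write $\Gamma=\Gamma(n_*)$, and let $c_0$ be a small absolute constant. Choose
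$$m=2\lfloor c_0\Gamma\rfloor\ \text{ in (a)},\qquad m=2\lfloor\min\{c_0\Gamma,r/\sigma\}\rfloor\ \text{ in (b)}.$$
If $m=0$, the claimed bound is trivial, since the excess risk is at most $2$. Otherwise,
$$\Omega\sigma\le12c_0\frac{(\log n_*)^{3/4}}{(D+\log n_*)^{1/4}} .$$
For small $c_0$, the constant in Lemma 3(i) therefore satisfies $V\le C\sqrt{n_*}$.

Let $X(h)=-\langle g(x,x'),h(\tilde x)\rangle$, with $x'=\tilde x$ in (b). Apply Lemma 3 conditionally on $(s,\nu)$. It gives $\mathbb EX(h)^2\le V$ and
$$|\mathbb EX(h)-R_P(h)|\lesssim\begin{cases}e^{-m}&\text{in (a)},\\ e^{-m}+\sigma/r&\text{in (b)}.\end{cases}$$

Clip $X(h)$ to $[-U,U]$, where $U=\sqrt{Vn_*}$. This changes its mean by at most $V/U=\sqrt{V/n_*}$. By Bernstein's inequality and a union bound, the expected maximum over $\mathcal H$ of the deviation of the clipped sample mean from its expectation is at most
$$C\big(\sqrt{V/n_*}+U/n_*\big)\lesssim n_*^{-1/4}\le e^{-\Gamma/4}.$$
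The excess risk of the empirical minimizer is at most twice the uniform error. Substituting $m$ proves (a) and (b).

For (c), we use the recorruption device of [4]. Group the samples in twos. From the second sample $(x_2,\tilde x_2)$ of a group, form $z=(x_2-\tilde x_2)/\sqrt2$. It has law $\mathcal N(0,vI)$ and is independent of the first sample $(x_1,\tilde x_1)$.

The views $x_1+z$ and $x_1-z$ then have independent $\mathcal N(0,2vI)$ noises, which are also independent of the noise in $\tilde x_1$. The proof of (a) applies with $\lfloor n/2\rfloor$ samples and $\sqrt2\sigma$ in place of $\sigma$. If $n_*\ge9$, this changes $\Gamma$ by at most a constant factor. If $n_*<9$, the claim is trivial. $\square$

*Proof of Corollary 1.* By Theorem 2(a), excess risk $e^{-\lambda}$ requires $\Gamma(n)\ge c\lambda$ once $\lambda$ exceeds an absolute constant. By Theorem 3, $\Gamma(n/\log4)\ge C\lambda$ suffices. Finally,
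$$\Gamma(n)\asymp\min\Big\{\log n,\ \frac{r(\log n)^{3/4}}{\sigma D^{1/4}},\ \frac{r(\log n)^{1/2}}\sigma\Big\}.$$
Solving each of the three constraints for $\log n$ gives the result. $\square$
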